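\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}
\newtheorem{corollary}[remark]{Corollary}
\newtheorem{assumption}{Assumption}
\def\PP{\mathbb{P}} \def\EE{\mathbb{E}}
\def\cD{\mathcal{D}} \def\cG{\mathcal{G}} \def\cH{\mathcal{H}}
\def\cK{\mathcal{K}} \def\cN{\mathcal{N}} \def\cB{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{The Exact Order of Conservativeness of Chebyshev's Inequality for Linear Systems with Independent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers linear time-invariant closed loops of order $n$ that start at the origin and are driven by i.i.d.\ disturbances with zero mean, known covariance and otherwise unknown distribution. We determine, up to universal constants, the largest factor by which Chebyshev's bound can exceed the worst-case probability of leaving an ellipsoid. At time $k$ this factor is $\min\{n,1+\log k\}$. In steady state, for any prescribed moduli of stable poles, it is an explicit count of time scales that never exceeds $2n$. For a discounted sum of violation probabilities it is $n$ for every discount factor, provided the loop is stable and Chebyshev's bound is at most one in steady state. We also prove a converse for control design with positive definite cost weights and covariance. If some time-varying affine policy satisfies stagewise ellipsoidal chance constraints at levels $p_j\le1/4$ for all such disturbances, then a static gain with no greater average cost satisfies their Chebyshev approximations at levels $100np_j$. The main tool is an inequality between the $\ell_2$ and weak $\ell_2$ norms of an impulse response, derived from the rank of a weighted Hankel matrix.
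\end{abstract}

\begin{IEEEkeywords}
Chance constraints, Chebyshev inequality, model predictive control, distributionally robust control, Hankel matrices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{hance} constraints allow a controller to cope with disturbances for which no useful bound exists. If only two moments of the disturbance are known, such constraints are usually enforced through the inequalities of Chebyshev and Cantelli. This turns them into constraints on variances, which are convex and easy to compute. The approach is used for stochastic Model Predictive Control (MPC) in \cite{farina}, for linear controller design in \cite{schildbach}, and for discounted sums of violation probabilities in \cite{yan18,yan20}. Related distributionally robust formulations appear in \cite{vanparys}.

The price is conservativeness. Yan, Goulart and Cannon \cite{yan20} select feedback gains online in order to reduce it, and they name Chebyshev's inequality first among the possible reasons why their observed violation rates remain below the permitted level. Online optimisation of the feedback is pursued with a similar aim in \cite{bartos,barbosa}, and tightening based on the tail index of the disturbance is proposed in \cite{ye}.

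Part of this conservativeness cannot be removed, since a guarantee must cover the worst admissible distribution. The remaining part is the gap between Chebyshev's bound and that worst case. There is no gap if nothing is known about the state except its moments \cite{vandenberghe}. However, the state of a linear system is a filtered sequence of independent and identically distributed (i.i.d.) variables, and sums of such variables obey stronger tail bounds \cite{hoeffding}. This raises two questions. How large can the gap be for a dynamical system? How much could be gained by designing the controller for the exact constraint?

We answer both questions, up to universal constants, for linear feedback. The closest precedent that we know is the theorem of Boyd and Doyle \cite{boyd}, which uses Hankel singular values to bound the ratio of the peak gain to the RMS gain of a system by its order. We are not aware of an earlier bound of this kind for violation probabilities. The results are as follows, with $n$ the order of the closed loop and the nominal trajectory equal to zero.
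\begin{itemize}
\item For an ellipsoidal constraint at time $k$, the largest gap is of order $\min\{n,1+\log k\}$. For stable loops in steady state it lies between $2.7n$ and $72n+2$. If the ellipsoid is replaced by an arbitrary norm ball, the order becomes $n^2$.
\item For prescribed moduli of stable poles, the largest steady state gap is of the order of the number of time scales that they span. It is only logarithmic in $n$ when the decay rates are comparable.
\item For the discounted constraint of \cite{yan18,yan20}, the largest gap lies between $n$ and $1100n$ for every discount factor. Here the loop is stable and its steady state output variance is at most one.
\item For stagewise constraints with levels at most $1/4$, a semidefinite program over static gains matches the cost of every time-varying affine policy once the levels are multiplied by $100n$. This needs a stabilisable plant and positive definite weights and covariance.
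\end{itemize}
The constants have not been optimised. What matters is that the bounds in terms of $n$ do not depend on the poles, the horizon, the discount factor or the memory of a competing policy. The results apply to the linear predictions made by an MPC law, and we make no claim about nonlinear closed loops.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:worst} relates violation probabilities to impulse responses. Sections~\ref{sec:hankel}, \ref{sec:poles} and \ref{sec:discount} treat stagewise, steady state and discounted constraints. Section~\ref{sec:design} addresses design, Section~\ref{sec:examples} gives examples attaining the bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, and $\#$ denotes cardinality. For sequences of vectors $g=\{g_t\}_{t\ge0}$ and $h$ we write $\langle g,h\rangle=\sum_tg_t^\top h_t$, $\|h\|_2^2=\langle h,h\rangle$ and $\|h\|_1=\sum_t\|h_t\|$. The numbers $\|h_t\|$ in nonincreasing order are $h_1^*\ge h_2^*\ge\cdots$, and $h^{[k]}$ is $h$ with the terms $t\ge k$ set to zero. The letters $c,c'$ denote positive universal constants whose values may change.

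\section{Problem Description}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad x_k\in\mathbb{R}^n .
\end{equation}
The disturbances are i.i.d. Their distribution belongs to the set $\cD$ of all distributions with zero mean and a given covariance $\Omega\succcurlyeq0$. Under a linear feedback gain $K$, the deviation from the nominal trajectory obeys
\begin{equation}\label{eq:loop}
x_{k+1}=\Phi x_k+\omega_k,\qquad y_k=Cx_k,\qquad x_0=0,
\end{equation}
with $\Phi=A+BK$. Input constraints and dynamic controllers are covered by redefining $C$ and $\Phi$, in which case $n$ is the order of the closed loop. When $\Phi$ is strictly stable we allow $k=\infty$, with $y_\infty=\sum_{t\ge0}C\Phi^t\omega_t$.

Fix a factorisation $\Omega=\sum_ib_ib_i^\top$ and let $g^i_t=C\Phi^tb_i$. The worst-case violation probability and the output variance are
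\[
p_k^*=\sup_{\cD}\PP\{\|y_k\|\ge1\},\qquad
v_k=\sum_i\sum_{t<k}\|g_t^i\|^2 .
\]
Chebyshev's inequality states that $p_k^*\le\min\{1,v_k\}$. For a discount factor $\gamma\in(0,1)$, the corresponding quantities are
\begin{align*}
P^*_\gamma&=\sup_{\cD}\sum_{k=0}^\infty\gamma^k\PP\{\|y_k\|\ge1\},\\
V_\gamma&=\sum_{k=0}^\infty\gamma^kv_k=\frac{\gamma}{1-\gamma}\sum_i\sum_{t\ge0}\gamma^t\|g^i_t\|^2 .
\end{align*}
In $P^*_\gamma$ a single distribution must serve for all times. The quantity $V_\gamma$ is the covariance term $\frac{\gamma}{1-\gamma}\tr(\Omega\widetilde P)$ in the online constraint of \cite{yan20}.

We study the \textit{gaps}
\[
\cG_k=\min\{1,v_k\}/p_k^*,\qquad \cG^\gamma=V_\gamma/P^*_\gamma ,
\]
excluding the trivial case of a zero numerator. Both are at least one.

\section{Worst-Case Disturbances}\label{sec:worst}
A rare disturbance of size $1/\tau$ may occur with probability $\tau^2$. It causes a violation at each time when the impulse response has size at least $\tau$. This leads to the quantities
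\begin{align*}
\theta(h)&=\sup_{\tau>0}\tau^2\#\{t:\|h_t\|\ge\tau\}=\sup_{i\ge1}\,i\,(h_i^*)^2,\\
\theta_\gamma(h)&=\sup_{\tau>0}\tau^2\sum_{t:\|h_t\|\ge\tau}\gamma^t ,
\end{align*}
which are squared weak $\ell_2$ norms. Such counting functions are classical for weighted sums of i.i.d.\ variables \cite{jamison}. The next two lemmas use standard symmetrisation and truncation arguments \cite{ledoux}. They hold with any norm in place of $\|\cdot\|$.

\begin{lemma}\label{lem:lower}
Let $Y=\bar y+\sum_{t\ge0}H_t\omega_t$, where $\bar y$ is deterministic and $\{H_t\}$ is square summable, and let $h^i_t=H_tb_i$.

(a) For any $\tau_i\in(0,1]$ there is a symmetric distribution in $\cD$, depending only on the $b_i$ and $\tau_i$, for which $\PP\{\|Y\|\ge1\}\ge\frac12(1-\exp(-\nu))$, where
\[
\nu=\sum_i\tau_i^2\#\{t:\|h^i_t\|\ge\tau_i\}.
\]

(b) The supremum of $\PP\{\|Y\|\ge1\}$ over the symmetric distributions in $\cD$ is at least $\frac12\bigl(1-\exp(-\sum_i\theta(h^i))\bigr)$.
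\end{lemma}

\begin{lemma}\label{lem:upper}
Let $\Phi$ be strictly stable, $\Omega=\sigma^2bb^\top$ and $g_t=C\Phi^tb$. Then
\begin{align*}
\limsup_{\sigma\to0}\,\sigma^{-2}\sup_{k\le\infty}p_k^*&\le\theta(g),\\
\limsup_{\sigma\to0}\,\sigma^{-2}P^*_\gamma&\le\frac{\gamma}{1-\gamma}\theta_\gamma(g).
\end{align*}
\end{lemma}

It remains to compare $\|g\|_2^2$ with $\theta(g)$. For general sequences the ratio is unbounded, as truncations of $g_t=(t+1)^{-1/2}$ show. We shall see that a system of order $n$ can imitate this sequence on only $O(n)$ scales.

\section{Weighted Hankel Matrices and Stagewise Constraints}\label{sec:hankel}
Let $\alpha_s=\binom{2s}{s}4^{-s}$ be the Taylor coefficients of $(1-z)^{-1/2}$, so that $\sum_{s+t=u}\alpha_s\alpha_t=1$ for every $u\ge0$. For a sequence of column vectors $h$, define the block matrix
\[
\cH(h)=\bigl[\sqrt{\alpha_s\alpha_t}\,h_{s+t}\bigr]_{s,t\ge0}.
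\]
The Frobenius inner product of $\cH(g)$ and $\cH(h)$ is then exactly $\langle g,h\rangle$. The operator norm, in contrast, is controlled by the weak norm. The following lemma is a discrete form, with an explicit constant, of the convolution inequalities of Stein and Weiss \cite{stein} and O'Neil \cite{oneil}.

\begin{lemma}\label{lem:hankel}
Every square summable $h$ satisfies $\|\cH(h)\|^2\le36\,\theta(h)$.
\end{lemma}

\begin{lemma}\label{lem:order}
Let $g_t=C\Phi^tb$ with $\Phi\in\mathbb{R}^{n\times n}$.

(a) If $\Phi$ is strictly stable, then for every square summable $h$,
\begin{equation}\label{eq:pairing}
|\langle g,h\rangle|\le6\sqrt{n\,\theta(h)}\,\|g\|_2 .
\end{equation}
In particular $\|g\|_2^2\le36n\,\theta(g)$.

(b) For any $\Phi$ and any finite $k$, $\|g^{[k]}\|_2^2\le72n\,\theta(g^{[k]})$.
\end{lemma}
\begin{IEEEproof}
(a) Since $g_{s+t}=(C\Phi^s)(\Phi^tb)$, the matrix $\cH(g)$ has rank at most $n$. Its nuclear norm is therefore at most $\sqrt n$ times its Frobenius norm $\|g\|_2$. Duality of the nuclear and operator norms and Lemma~\ref{lem:hankel} give \eqref{eq:pairing}.

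(b) Let $m=\lfloor(k-1)/2\rfloor$ and $m'=k-1-m$. The part of $\cH(g^{[k]})$ with $s\le m$ and $t\le m'$ has rank at most $n$, and it contains the antidiagonals $s+t\le m$ in full. Hence
\[
\sum_{u\le m}\|g_u\|^2\le36n\,\theta(g^{[k]}).
\]
The same argument applies to the reversed sequence, because $g_{k-1-s-t}=(C\Phi^{m-s})(\Phi^{m'-t}b)$. It gives the same bound for the sum over $m'\le u<k$. The two ranges cover all $u<k$.
\end{IEEEproof}

\begin{theorem}\label{thm:stage}
Let $\kappa_k=\min\{72n,1+\log k\}$ for $1\le k<\infty$, and let $\kappa_\infty=36n$. Every system \eqref{eq:loop}, strictly stable if $k=\infty$, satisfies
\begin{equation}\label{eq:stage}
p_k^*\ge\tfrac12\bigl(1-\exp(-v_k/\kappa_k)\bigr),\qquad \cG_k\le2\kappa_k+2 .
\end{equation}
Conversely, for all $n$ and $k$ there is a strictly stable system of order $n$ with scalar output and $\cG_k\ge c\min\{n,1+\log k\}$. There is also one with $\cG_\infty\ge2.7n$.
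\end{theorem}
\begin{IEEEproof}
A sequence with at most $k$ nonzero terms satisfies $\|h\|_2^2\le\theta(h)\sum_{i\le k}1/i$. Together with Lemma~\ref{lem:order}, this gives $v_k\le\kappa_k\sum_i\theta((g^i)^{[k]})$. Lemma~\ref{lem:lower}(b) proves the first inequality. The second follows from $1-\exp(-x)\ge x/(1+x)$ with $x=\min\{1,v_k\}/\kappa_k$. The converse is proved in Example~A of Section~\ref{sec:examples}.
\end{IEEEproof}

For short horizons the elementary term $1+\log k$ is the smaller one. The bound in terms of $n$ shows that the gap stops growing, however slow the dynamics are.

\begin{remark}
Tube MPC tightens a half-space constraint by a margin $q>0$ such that the scalar error satisfies $\PP\{y_k\ge q\}\le p$ for all distributions in $\cD$. Cantelli's inequality provides $q=\sqrt{v_k(1-p)/p}$. The distributions of Lemma~\ref{lem:lower} are symmetric, so every valid margin satisfies $\frac14(1-\exp(-v_k/(\kappa_kq^2)))\le p$. For $p\le1/8$ this implies $q\ge\sqrt{v_k/(6\kappa_kp)}$. No valid margin is therefore smaller than Cantelli's by more than a factor $\sqrt{6\kappa_k}=O(\sqrt n)$.
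\end{remark}

Now consider the constraint $|x_k|<1$ for an arbitrary norm $|\cdot|$ on $\mathbb{R}^n$. The best quadratic bound \cite{vandenberghe} is $\min\{1,\bar v_k\}$, where $\bar v_k$ is the infimum of $\EE\{x_k^\top Px_k\}$ over all $P$ with $x^\top Px\ge|x|^2$ for every $x$.

\begin{corollary}\label{cor:norm}
For every norm, and with $\Phi$ strictly stable if $k=\infty$,
\[
\min\{1,\bar v_k\}\le146n^2\sup_{\cD}\PP\{|x_k|\ge1\}.
\]
The factor $146n^2$ cannot be replaced by $2.7n^2$.
\end{corollary}
\begin{IEEEproof}
John's theorem provides $P$ with $|x|^2\le x^\top Px\le n|x|^2$. Lemma~\ref{lem:order} with $C=P^{1/2}$ gives $\bar v_k\le72n^2\sum_i\theta(\{\Phi^tb_i\}_{t<k})$, where $\theta$ is computed in the norm $|\cdot|$. We conclude as in Theorem~\ref{thm:stage}. The last claim is proved in Example~A.
\end{IEEEproof}

\section{Closed Loop Poles and Time Scales}\label{sec:poles}
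This section determines how the steady state gap depends on the poles. Let $\Phi$ be strictly stable with eigenvalues $\lambda_i$, counted with multiplicity, and let $\delta_i=1-|\lambda_i|$. For $l=0,1,\ldots$, \textit{group} $l$ consists of the $n_l$ poles with $2^{-l-1}<\delta_i\le2^{-l}$. For each nonempty group put $w_l=\log_2(2n_l)$. We define the \textit{number of time scales} as
\[
\cN=\text{length of }\bigcup_{l:n_l>0}[\,l-w_l,\;l+w_l\,].
\]
Directly from this definition,
\[
2\le\cN\le\min\bigl\{2n,\ \log_2(8n^2\delta_{\max}/\delta_{\min})\bigr\}.
\]

We need some facts about rational functions. Given $\mu_1,\ldots,\mu_n$ in the open unit disc, let $\cK$ be the space of sequences $f$ for which each component of $F(z)=\sum_tf_tz^t$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\mu_iz)$. Impulse responses of a system with poles $\mu_i$ belong to $\cK$. Define
\begin{gather*}
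W(z)=\sum_i\frac{1-|\mu_i|^2}{|1-\mu_iz|^2},\\
S=2\sum_i(1-|\mu_i|),\qquad T=2\sum_i\frac1{1-|\mu_i|}.
\end{gather*}
Integrals below are over the unit circle with normalised measure. Part (a) of the next lemma is a known type of Bernstein inequality \cite{borwein,baranov}, and we include a proof for completeness.

\begin{lemma}\label{lem:rational}
Every $f\in\cK$ satisfies:

(a) $\int\|F'\|^2/W\le\int\|F\|^2W$;

(b) $\|f_t\|\le\sqrt S\min\{1,T/t\}\|f\|_2$ and $\|f\|_1\le3\sqrt T\|f\|_2$.
\end{lemma}

\begin{theorem}\label{thm:scales}
Every strictly stable system \eqref{eq:loop} satisfies $\cG_\infty\le258\,\cN$. Conversely, for any $\delta_1,\ldots,\delta_n\in(0,1]$ there is a system with poles $1-\delta_i$ and scalar output for which $\cG_\infty\ge c\,\cN$.
\end{theorem}

A large steady state gap thus requires decay rates that are spread over many orders of magnitude, or a very large order. If all decay rates lie within a fixed ratio, Chebyshev's bound is tight up to $O(\log(2n))$.

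\section{Discounted Probabilistic Constraints}\label{sec:discount}
Theorem~\ref{thm:stage} cannot simply be summed over time, because its worst-case distribution depends on $k$. We need an inequality for the discounted weak norm.

\begin{lemma}\label{lem:discount}
Let $g_t=C\Phi^tb$ with $\Phi\in\mathbb{R}^{n\times n}$ strictly stable. For every $\gamma\in(0,1)$,
\[
\sum_{t\ge0}\gamma^t\|g_t\|^2\le333n\,\theta_\gamma(g).
\]
\end{lemma}

Stability of $\sqrt\gamma\,\Phi$ would not suffice. For $g_t=\lambda^t\gamma^{-t/2}$ with $0<\lambda<1$, the left side is $1/(1-\lambda^2)$, whereas $\theta_\gamma(g)\le1/(1-\gamma)$.

\begin{theorem}\label{thm:discount}
For every $n$ and every $\gamma\in(0,1)$,
\[
n\le\sup\cG^\gamma\le1100\,n,
\]
where the supremum is over all strictly stable systems \eqref{eq:loop} of order $n$ with $v_\infty\le1$.
\end{theorem}
\begin{IEEEproof}
Since $\|g_t^i\|\le1$, the supremum defining $\theta_\gamma(g^i)$ may be restricted to $\tau\le1$. Choose $\tau_i\in(0,1]$ and use the distribution of Lemma~\ref{lem:lower}(a) at all times. The numbers
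\[
\nu_k=\sum_i\tau_i^2\#\{t<k:\|g^i_t\|\ge\tau_i\}
\]
satisfy $\nu_k\le v_k\le1$. By concavity,
\[
\PP\{\|y_k\|\ge1\}\ge\tfrac12(1-\exp(-1))\nu_k\ge0.316\,\nu_k .
\]
Summing with weights $\gamma^k$, optimising each $\tau_i$ and applying Lemma~\ref{lem:discount} gives
\[
P^*_\gamma\ge0.316\frac{\gamma}{1-\gamma}\sum_i\theta_\gamma(g^i)\ge\frac{V_\gamma}{1100n}.
\]
The lower bound is proved in Example~B.
\end{IEEEproof}

Unlike the stagewise gap, the discounted gap is not limited by the effective horizon $1/(1-\gamma)$. It grows linearly in $n$ however small $\gamma$ is.

\section{Feedback Gain Selection}\label{sec:design}
By Theorem~\ref{thm:discount}, a strictly stabilising gain with $v_\infty\le1$ that meets the exact constraint $P_\gamma^*\le e$ also meets $V_\gamma\le1100ne$. For stagewise constraints we can prove more, and compare static gains with policies of unlimited memory.

\begin{assumption}\label{ass:design}
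$(A,B)$ is stabilisable, and $\Omega\succ0$, $Q\succ0$, $R\succ0$.
\end{assumption}

An \textit{affine policy} for \eqref{eq:plant} has the form $u_k=\bar u_k+\sum_{s<k}L_{k,s}\omega_s$, with arbitrary deterministic coefficients and a deterministic initial state. Its average cost
\[
J=\limsup_{\bar k\to\infty}\frac1{\bar k}\sum_{k<\bar k}\EE\{x_k^\top Qx_k+u_k^\top Ru_k\}
\]
is the same for all distributions in $\cD$. The exact constraints are
\begin{equation}\label{eq:exact}
\sup_{\cD}\PP\{\|C_jx_k+D_ju_k\|\ge1\}\le p_j
\end{equation}
for $j=1,\ldots,m$ and all $k$. For a strictly stabilising gain $K$, let $X_K$ be the steady state covariance of $x_k$. The Chebyshev approximation of \eqref{eq:exact} at levels $\beta_j$ is
\begin{equation}\label{eq:cheb}
\tr\bigl((C_j+D_jK)X_K(C_j+D_jK)^\top\bigr)\le\beta_j .
\end{equation}
Minimising the cost subject to \eqref{eq:cheb} is a semidefinite program \cite{schildbach}.

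\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:design} hold and let $0<p_j\le1/4$. If an affine policy with finite cost $J$ satisfies \eqref{eq:exact}, then some strictly stabilising gain with cost at most $J$ satisfies \eqref{eq:cheb} with $\beta_j=100np_j$ for all $j$.
\end{theorem}

For $x_0=0$, the optimal costs of the two problems consequently satisfy
\[
J_{\rm Cheb}(100np)\le J_{\rm affine}(p)\le J_{\rm Cheb}(p),
\]
whatever the number of constraints. Theorem~\ref{thm:stage} does not imply this, because the competing policy has no finite order. The proof uses \eqref{eq:pairing}, in which only one of the two sequences needs to come from a system of order $n$.

\begin{IEEEproof}
Let $Z_0=\operatorname{diag}(Q,R)$, $Z_j=[C_j\ D_j]^\top[C_j\ D_j]$ and $\beta_0=J$. Let $\mathcal M$ be the convex set of matrices $M\succcurlyeq0$, partitioned according to $z=(x,u)$, that satisfy
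\[
M_{xx}=[A\ B]M[A\ B]^\top+\Omega .
\]
For a strictly stabilising $K$, the steady state covariance $M(K)$ of $z_k$ belongs to $\mathcal M$. Conversely, given $M\in\mathcal M$, put $K=M_{ux}M_{xx}^{-1}$ and $\Phi=A+BK$. A Schur complement gives $M_{xx}\succcurlyeq\Phi M_{xx}\Phi^\top+\Omega$, so $K$ is strictly stabilising and $M(K)\preccurlyeq M$. It is therefore enough to find $M\in\mathcal M$ with $\tr(Z_jM)\le\beta_j$ for $j=0,\ldots,m$.

Suppose there is none. The set of vectors that dominate $(\tr(Z_jM))_{j}$ for some $M\in\mathcal M$ is convex, and it is closed because $Z_0\succ0$. By separation there are multipliers $\eta_j\ge0$ such that $Z=\sum_j\eta_jZ_j$ satisfies
\begin{equation}\label{eq:sep}
\sum_j\eta_j\beta_j<\inf_{M\in\mathcal M}\tr(ZM).
\end{equation}
Increasing $\eta_0$ slightly, we may assume $Z\succ0$. Let $K$ and $P$ be the optimal gain and the Riccati solution for the stage cost $z^\top Zz$. With $s_j=\tr(Z_jM(K))$, we have
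\[
s:=\sum_j\eta_js_j=\tr(P\Omega)>\sum_j\eta_j\beta_j .
\]

Let $z_k^K$ be the trajectory under $K$ from the origin. Let $\tilde z_k$ be the trajectory of the affine policy minus its mean, driven by the same disturbances. The Riccati equation gives, for all $x$, $x'$ and $u'$,
\[
\begin{bmatrix}x\\Kx\end{bmatrix}^{\!\top}\!Z\begin{bmatrix}x'\\u'\end{bmatrix}
=x^\top Px'-(\Phi x)^\top P(Ax'+Bu').
\]
With $\chi_k=\EE\{(x_k^K)^\top P\tilde x_k\}$, it follows that
\[
\EE\{(z_k^K)^\top Z\tilde z_k\}=s+\chi_k-\chi_{k+1}.
\]
Since $J<\infty$, we have $\chi_k=O(\sqrt k)$. The time average of the left side therefore tends to $s$.

We now bound each term of $Z$. By Cauchy--Schwarz, the time average of $\EE\{(z_k^K)^\top Z_0\tilde z_k\}$ has upper limit at most $\sqrt{s_0\beta_0}$. For $j\ge1$ and fixed $k$, write
\[
[C_j\ D_j]\tilde z_k=\sum_{t<k}H_t\omega_{k-1-t},
\]
and put $h_t^i=H_tb_i$ and $g_t^i=(C_j+D_jK)\Phi^tb_i$. Lemma~\ref{lem:lower}(b) and \eqref{eq:exact} give
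\[
\sum_i\theta(h^i)\le-\log(1-2p_j)\le(4\log2)\,p_j .
\]
Using \eqref{eq:pairing}, $\sum_i\|g^i\|_2^2=s_j$ and $144\log2<100$, we obtain
\[
\EE\{(z_k^K)^\top Z_j\tilde z_k\}=\sum_i\langle g^i,h^i\rangle\le\sqrt{s_j\beta_j}.
\]
Hence $s\le\sum_j\eta_j\sqrt{s_j\beta_j}\le(s\sum_j\eta_j\beta_j)^{1/2}$. This contradicts $s>\sum_j\eta_j\beta_j$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
The two examples below prove the remaining lower bounds. In both, $\Omega=\sigma^2bb^\top$, the output matrix is $C=[1\ \cdots\ 1]$, and $\sigma\to0$ after the other parameters have been fixed.

\textit{Example A} (separated time scales): We use geometrically spaced decay rates, a familiar device in rational approximation \cite{newman}. For small $\epsilon>0$, let $\delta_i=\epsilon^i$ and $\Phi=\operatorname{diag}(1-\delta_i)$, and let $b$ have entries $\sqrt{2\delta_i}$. With $s_i=(t+1)\delta_i$,
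\[
\sqrt{t+1}\;C\Phi^tb\le\frac1{1-\epsilon}\sum_i\sqrt{2s_i}\exp(-s_i).
\]
Each term is at most $\exp(-1/2)$ and at most $\sqrt2\min\{s_i,1/s_i\}^{1/2}$. At most one $s_i$ lies in $[\epsilon^{1/2},\epsilon^{-1/2})$. Hence $\theta(g)\le\exp(-1)+O(\epsilon^{1/4})$, uniformly in $n$.

All entries are nonnegative, so $v_k\ge\sigma^2\sum_i(1-\exp(-2k\delta_i))$. For $k=\infty$, Lemma~\ref{lem:upper} gives $\cG_\infty\ge2.7n$ when $\epsilon$ and then $\sigma$ are small. For finite $k$ and a fixed small $\epsilon$, it gives
\[
\cG_k\ge\tfrac12\min\{n,\lfloor\log k/\log(1/\epsilon)\rfloor\}.
\]
Since also $\cG_k\ge1$, this completes the proof of Theorem~\ref{thm:stage}.

For Corollary~\ref{cor:norm}, take the $\ell_1$ norm. Then $|\Phi^tb|=C\Phi^tb$, so $\theta$ is unchanged. The matrix $\sigma^{-2}\EE\{x_\infty x_\infty^\top\}$ has diagonal entries at least $1$ and other entries at most $2\epsilon^{|i-j|/2}$. Its least eigenvalue is thus at least $1-O(\sqrt\epsilon)$. Averaging $x^\top Px\ge|x|^2$ over $x\in\{-1,1\}^n$ gives $\tr(P)\ge n^2$. Therefore $\bar v_\infty\ge(1-O(\sqrt\epsilon))n^2\sigma^2$, and Lemma~\ref{lem:upper} applies again.

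\textit{Example B} (a repeated pole): Let $E$ be the $n\times n$ lower shift matrix and let $b$ be the first unit vector. Take $\Phi=\lambda(I+(\gamma^{-1/2}-1)E)$ with $0<\lambda<1$. Then
\[
\gamma^{t/2}g_t=\lambda^t\sum_{i<n}\binom ti(1-\sqrt\gamma)^i\sqrt\gamma^{\,t-i}
=\lambda^t\,\PP\{\Theta>t\}.
\]
Here $\Theta$ is a sum of $n$ independent geometric variables $\Theta_i$ with $\PP\{\Theta_i>t\}=\gamma^{t/2}$. In particular $g_t\le\gamma^{-t/2}$, which implies $\theta_\gamma(g)\le1/(1-\gamma)$. Let primes denote independent copies. As $\lambda\to1$, the sum $\sum_t\gamma^tg_t^2$ tends to
\[
\EE\min\{\Theta,\Theta'\}\ge\sum_i\EE\min\{\Theta_i,\Theta_i'\}=\frac n{1-\gamma}.
\]
For small $\sigma$ we have $v_\infty\le1$, and Lemma~\ref{lem:upper} gives the lower bound in Theorem~\ref{thm:discount}.

\begin{remark}
The examples do not depend on $\Omega$ being singular. Let $\Omega=\sigma^2(bb^\top+\eta I)$ and split $\omega_k$ into its components along and orthogonal to $b$. By Chebyshev's inequality, the second component changes the output by more than a fixed margin with probability $O(\eta\sigma^2)$. Letting $\sigma$, then $\eta$, then the margin tend to zero recovers the same bounds. Example~A with $A=\Phi$ and $B=0$ then shows that $100n$ in Theorem~\ref{thm:design} cannot be replaced by $2.7n$.
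\end{remark}

\section{Conclusion}\label{sec:conclusion}
For linear closed loops with i.i.d.\ disturbances of known mean and covariance, the conservativeness of Chebyshev's inequality for ellipsoidal constraints is limited by the system order. In steady state it is limited by the number of time scales. Under the assumptions stated above, the bounds for stagewise, steady state and discounted constraints all have the exact order. For stagewise constraints, the same factor of order $n$ limits what can be gained by passing to exact constraints and arbitrary affine policies. Larger reductions in risk at equal cost therefore require nonlinear feedback or more information about the disturbance. The best constants remain to be determined.

\appendices
\section{}
\subsection{Proof of Lemma~\ref{lem:lower}}
Let $\omega_t=\sum_ib_i\zeta_{t,i}$. The $\zeta_{t,i}$ are independent, equal to each of $\pm1/\tau_i$ with probability $\tau_i^2/2$, and zero otherwise. This distribution is symmetric and belongs to $\cD$. With probability at least $1-\exp(-\nu)$, some pair $(t,i)$ has $\|h_t^i\|\ge\tau_i$ and $\zeta_{t,i}\ne0$. Condition on all magnitudes, and on all signs except that of the first such pair. Then $Y=a\pm\xi$ with equal probabilities, where $\|\xi\|\ge1$. At least one of these two vectors has norm at least $1$, which proves (a).

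If some $\|h_t^i\|\ge1$, the choice $\tau_i=1$ makes the above event certain, and the probability is at least $1/2$. Otherwise the supremum defining each $\theta(h^i)$ may be restricted to $\tau\le1$, and (b) follows from (a).

\subsection{Proof of Lemma~\ref{lem:upper}}
We have $\omega_t=b\zeta_t$ with $\EE\{\zeta_t^2\}=\sigma^2$, and $y_k$ has the distribution of $\sum_{t<k}g_t\zeta_t$. Fix $\epsilon\in(0,1/2)$. Let $a_t=\|g_t\||\zeta_t|$ if $|\zeta_t|>\epsilon/\|g\|_1$, and $a_t=0$ otherwise. Then $\sum_t\EE\{a_t\}\le\|g\|_1^2\sigma^2/\epsilon$.

A violation implies $\sum_{t<k}a_t\ge1-\epsilon$. In that case, either some $a_t\ge1-2\epsilon$, or $\sum_{t\ne t'}a_ta_{t'}\ge\epsilon/2$. The union bound, independence and Markov's inequality give
\begin{multline*}
\PP\{\|y_k\|\ge1\}\le\EE\,\#\{t<k:\|g_t\||\zeta_0|\ge1-2\epsilon\}\\
+2\|g\|_1^4\sigma^4/\epsilon^3 .
\end{multline*}
The first term is at most $\theta(g)\sigma^2/(1-2\epsilon)^2$. Its discounted sum over $k$ is at most $\frac{\gamma}{1-\gamma}\theta_\gamma(g)\sigma^2/(1-2\epsilon)^2$. Let $\sigma\to0$ and then $\epsilon\to0$.

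\subsection{Proof of Lemma~\ref{lem:hankel}}
Let $u$ and $u'$ be finitely supported unit vectors. Put $U_s=\sqrt{\alpha_s}\|u_s\|$ and $U'_t=\sqrt{\alpha_t}|u'_t|$. List the indices as $s_0,s_1,\ldots$ and $t_0,t_1,\ldots$ so that $U_{s_i}$ and $U'_{t_j}$ are nonincreasing. Then
\[
|u^\top\cH(h)u'|\le\sum_{i,j}U_{s_i}U'_{t_j}\|h_{s_i+t_j}\|.
\]
For fixed $i$, the indices $s_i+t_j$ with $j\ge i$ are distinct. The rearrangement inequality therefore gives
\[
\sum_{j\ge i}U'_{t_j}\|h_{s_i+t_j}\|\le\sum_{j\ge i}U'_{t_j}h^*_{j-i+1},
\]
and similarly for fixed $j$ and $i\ge j$. The sequence $\alpha_l\sqrt{l+1}$ decreases to $1/\sqrt\pi$, so $h^*_{l+1}\le\sqrt{\pi\theta(h)}\,\alpha_l$. Since $1/\alpha_i$ is increasing, rearrangement also gives $\sum_iU_{s_i}^2/\alpha_i\le1$ and $\sum_j(U'_{t_j})^2/\alpha_j\le1$. It follows that
\[
\|\cH(h)\|\le\sqrt{\pi\theta(h)}\,\|\Lambda+\Lambda^\top\|,
\]
where $\Lambda_{ij}=\sqrt{\alpha_i\alpha_j}\,\alpha_{j-i}$ for $j\ge i$ and $\Lambda_{ij}=0$ otherwise.

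Write $(a)_j$ for the rising factorial, so that $\alpha_j=(\frac12)_j/j!$. Put $q_j=(\frac14)_j/j!$ and $\varrho=\Gamma(\frac14)/(\sqrt\pi\,\Gamma(\frac34))$. Gauss's hypergeometric sum gives
\[
\sum_{j\ge i}\alpha_{j-i}q_j=q_i\,{}_2F_1(\tfrac12,i+\tfrac14;i+1;1)=\varrho\,\frac{q_i}{\alpha_i}.
\]
Multiplying the series of $(1-z)^{-1/2}$ and $(1-z)^{-1/4}$ gives
\[
\sum_{j\le i}\alpha_{i-j}q_j=\frac{(\frac34)_i}{i!}=r_i\frac{q_i}{\alpha_i},\qquad
r_i=\frac{(\frac34)_i(\frac12)_i}{(\frac14)_i\,i!}.
\]
The sequence $r_i$ is increasing, because $(i+\frac34)(i+\frac12)>(i+\frac14)(i+1)$, and its limit is $\varrho$. Schur's test with the positive vector $q_j/\sqrt{\alpha_j}$ shows that $\|\Lambda+\Lambda^\top\|\le2\varrho$. Finally, $2\varrho\sqrt\pi=2\Gamma(\frac14)/\Gamma(\frac34)<5.92$.

\subsection{Proof of Lemma~\ref{lem:rational}}
We treat scalar sequences, since the squared estimates can be summed over components. Let $\cB(z)=\prod_i(z-\bar\mu_i)/(1-\mu_iz)$. We use the following standard facts \cite{garcia}. The space $\cK$ is the orthogonal complement of $\cB H^2$ in the Hardy space $H^2$, and it is invariant under the backward shift. Its reproducing kernel
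\[
k_\zeta(z)=\frac{1-\overline{\cB(\zeta)}\cB(z)}{1-\bar\zeta z}
\]
extends continuously to the closed disc in both variables. For $|\zeta|=1$, $\int|k_\zeta|^2=|\cB'(\zeta)|=W(\zeta)$.

For $|\zeta|<1$, the function $zk_\zeta(z)^2$ differs from $z/(1-\bar\zeta z)^2$ by an element of $\cB H^2$. Hence $F'(\zeta)=\int F\,\overline{zk_\zeta^2}$, and by continuity this holds for $|\zeta|=1$. Cauchy--Schwarz gives
\[
|F'(\zeta)|^2\le W(\zeta)\int|F|^2|k_\zeta|^2 .
\]
Dividing by $W(\zeta)$, integrating over $\zeta$ and using $|k_\zeta(z)|=|k_z(\zeta)|$ proves (a).

Since $W\le T$, part (a) implies $\sum_tt^2\|f_t\|^2\le T^2\|f\|_2^2$. Also $k_0(0)=1-\prod_i|\mu_i|^2\le S$, so shift invariance gives $\|f_t\|^2\le S\sum_{u\ge t}\|f_u\|^2$. Together these prove the pointwise bound. Cauchy--Schwarz with the weights $1+t^2/T^2$ gives $\|f\|_1^2\le2(1+\pi T/2)\|f\|_2^2\le9T\|f\|_2^2$, because $T\ge2$.

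\subsection{Proof of Theorem~\ref{thm:scales}}
\textit{Upper bound.} We show that $\|g\|_2^2\le128\,\cN\theta(g)$ for $g_t=C\Phi^tb$. The claim then follows as in Theorem~\ref{thm:stage}.

Let $[a_r,a'_r]$, $r=1,2,\ldots$, be the connected components of $\bigcup_l[l-16w_l,l+16w_l]$, in increasing order. Their lengths $d_r$ satisfy $d_r\ge32$ and $\sum_rd_r\le16\cN$. Let $\cK_r$, $S_r$ and $T_r$ refer to the poles of the groups in component $r$. For such a group, $a_r'-l\ge16w_l\ge16$, so $l+w_l\le a_r'-(a_r'-l)/2$. A symmetric inequality holds at $a_r$. Summing geometric series gives
\[
T_r\le\sum_l2^{l+w_l+1}\le\frac{2^{a'_r}}{32},\qquad
S_r\le\sum_l2^{w_l-l}\le\frac{2^{-a_r}}{32}.
\]

Partial fractions give $g=\sum_rf^r$ with $f^r\in\cK_r$. For $r<r'$, Lemma~\ref{lem:rational}(b) yields
\[
|\langle f^r,f^{r'}\rangle|\le3\sqrt{T_rS_{r'}}\,\|f^r\|_2\|f^{r'}\|_2 ,
\]
and $3\sqrt{T_rS_{r'}}\le\frac3{32}2^{-16(r'-r-1)}$. These coefficients sum to less than $1/2$ in each row. Therefore $\sum_r\|f^r\|_2^2\le2\|g\|_2^2$.

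By rearrangement, $|\langle f^r,g\rangle|\le\sqrt{\theta(g)}\sum_i(f^r)_i^*\,i^{-1/2}$. Split the sum at $i=1/S_r$ and $i=T_r$. Use the pointwise bound on the first part, Cauchy--Schwarz on the second and the $\ell_1$ bound on the third. The sum is at most
\[
\bigl(2+\sqrt{1+\log(S_rT_r)}+3\bigr)\|f^r\|_2\le2\sqrt{d_r}\,\|f^r\|_2 .
\]
Summing over $r$ and applying Cauchy--Schwarz gives $\|g\|_2^2\le2\sqrt{32\,\cN\theta(g)}\,\|g\|_2$, as required.

\textit{Lower bound.} Let $\cK$ be the scalar space for the poles $1-\delta_i$. Each real element of $\cK$ is an impulse response of the corresponding companion matrix. By Lemma~\ref{lem:upper}, it is enough to find a real $f\in\cK$ with $\theta(f)\le c'$ and $\|f\|_2^2\ge c\,\cN$.

Let $\psi(s)=\min\{s,1/s\}^{1/2}$. For $a\in(0,1]$, the nonnegative sequence $\phi^a_t=\sqrt a(1-a)^t$ satisfies
\begin{equation}\label{eq:phi}
\tfrac12\le\|\phi^a\|_2^2\le1,\qquad\sqrt{t+1}\,\phi_t^a\le c'\psi(a(t+1)).
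\end{equation}
By Vitali's covering lemma, we can select groups whose intervals $[l-w_l,l+w_l]$ are disjoint and have total length at least $\cN/3$. Let $n^*\ge2$ be a universal constant, chosen below. For each selected group we define $\varphi^l$ and $r^l$ so that $\varphi^l-r^l\in\cK$.

If $n_l<n^*$, let $\varphi^l=\phi^{\delta_i}$ for one pole of the group, and let $r^l=0$. If $n_l\ge n^*$, let $\varphi^l$ be the sum of $\phi^a$ over $a=2^{-l-j}$ with $1\le j\le w_l/2$. Let $r^l$ be its error of orthogonal projection onto the space of the poles of group $l$.

In the second case, the distance of $\phi^a$ from that space is $|\cB_l(1-a)|\,\|\phi^a\|_2$, where $\cB_l$ is the Blaschke product of the group. Since $a<\delta_i\le2^{-l}$, each factor of $|\cB_l(1-a)|^2$ is at most
\[
1-\frac{a\delta_i}{(a+\delta_i)^2}\le1-\frac1{4\sqrt{2n_l}} .
\]
Hence $\|r^l\|_2\le w_l\exp(-\sqrt{n_l/128})$. The poles of $r^l$ are those of the group and those of $\varphi^l$, for which $S\le4n_l2^{-l}$ and $T\le10n_l2^l$. Lemma~\ref{lem:rational}(b) gives
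\begin{equation}\label{eq:error}
\sqrt{t+1}\,|r^l_t|\le40n_l^{3/2}\|r^l\|_2\,\psi_{l,t}\le\eta\,\psi_{l,t},
\end{equation}
where $\psi_{l,t}=\psi(2^{-l}(t+1))$, and $\eta\to0$ as $n^*\to\infty$.

Put $f=\sum_l(\varphi^l-r^l)$, and let $M$ be the total number of sequences $\phi^a$ used. The selected intervals are disjoint, so each dyadic range of $a$ is used a bounded number of times. By \eqref{eq:phi} and \eqref{eq:error}, $\sqrt{t+1}|f_t|$ is bounded by a universal constant, and hence so is $\theta(f)$.

By nonnegativity, $\|\sum_l\varphi^l\|_2^2\ge M/2$. Both $\sum_l\psi_{l,t}$ and $\sum_t\psi_{l,t}/(t+1)$ are bounded by universal constants, so \eqref{eq:error} gives $\|\sum_lr^l\|_2^2\le c'\eta^2M$. Choose $n^*$ so that $c'\eta^2\le1/8$. Then $\|f\|_2^2\ge M/8$. With $n^*$ fixed, each selected group contributes at least $c\,w_l$ terms to $M$, so $M\ge c\,\cN$.

\subsection{Proof of Lemma~\ref{lem:discount}}
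Let $f_t=\gamma^{t/2}g_t$ and $L=\lceil1/\log(1/\gamma)\rceil$. Divide time into the blocks $I_j=\{jL,\ldots,(j+1)L-1\}$, and put
\[
E_j=\sum_{t\in I_j}\|f_t\|^2,\qquad E=\sum_jE_j,\qquad m_j=\max_{t\in I_j}\|f_t\|^2 .
\]
On $I_j$ we have $\exp(-1)\gamma^{jL}\le\gamma^t\le\gamma^{jL}$. The restriction of $f$ to any block therefore has $\theta\le\vartheta:=\exp(1)\,\theta_\gamma(g)$. Lemma~\ref{lem:order}(b) gives $E_0\le72n\vartheta$. Moreover, for every $a>0$,
\begin{equation}\label{eq:block}
E_j\le\int_0^L\!\min\{m_j,\vartheta/x\}\,dx\le aLm_j+\vartheta\log_+\frac1a .
\end{equation}

We next bound the block maxima jointly, by a large sieve argument. The poles of $f$ have modulus at most $\rho=\sqrt\gamma$. The function $W$ is a sum of $n$ Poisson kernels, so its $l$-th Fourier coefficient has modulus at most $n\rho^{|l|}$. In addition,
\[
W\le n\frac{1+\rho}{1-\rho}=n\coth\bigl(\tfrac14\log\tfrac1\gamma\bigr)\le5nL .
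\]
Choose $t_j\in I_j$ attaining $m_j$. We have $|t_j-t_{j'}|\ge(|j-j'|-1)L$ and $\rho^L\le\exp(-1/2)$. The Gram matrix of the functions $\sqrt W z^{t_j}$ thus has absolute row sums at most
\[
n\bigl(1+2/(1-\exp(-1/2))\bigr)\le6.1n .
\]
The inner product of $zF'/\sqrt W$ with $\sqrt Wz^{t_j}$ is $t_jf_{t_j}$. Applying the Gram bound to each component, and then Lemma~\ref{lem:rational}(a), gives
\[
\sum_jt_j^2m_j\le6.1n\int\|F'\|^2/W\le31n^2LE .
\]
Since $t_j\ge jL$, we obtain $\sum_{j\ge1}j^2Lm_j\le31n^2E$.

Now apply \eqref{eq:block} with $a=(j/12n)^2$ for each $j\ge1$. Because $\sum_{j\le12n}\log(12n/j)\le12n$, this gives
\[
E\le72n\vartheta+\tfrac{31}{144}E+24n\vartheta .
\]
As $E$ is finite, $E\le122.4\,n\vartheta\le333n\,\theta_\gamma(g)$.

\begin{thebibliography}{99}
\bibitem{farina} M. Farina, L. Giulioni, L. Magni, and R. Scattolini, ``A probabilistic approach to model predictive control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
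\bibitem{schildbach} G. Schildbach, P. Goulart, and M. Morari, ``Linear controller design for chance constrained systems,'' \emph{Automatica}, vol.~51, 2015.
\bibitem{yan18} S. Yan, P. Goulart, and M. Cannon, ``Stochastic model predictive control with discounted probabilistic constraints,'' arXiv:1807.07465, 2018.
\bibitem{yan20} S. Yan, P. J. Goulart, and M. Cannon, ``Stochastic MPC with dynamic feedback gain selection and discounted probabilistic constraints,'' arXiv:2007.07134, 2020.
\bibitem{vanparys} B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, ``Distributionally robust control of constrained stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{bartos} M. Bartos, A. Didier, J. Sieber, J. K\"ohler, and M. N. Zeilinger, ``Stochastic MPC with online-optimized policies and closed-loop guarantees,'' arXiv:2502.06469, 2025.
\bibitem{barbosa} F. M. Barbosa and J. L\"ofberg, ``Stochastic model predictive control with online risk allocation and feedback gain selection,'' arXiv:2604.04602, 2026.
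\bibitem{ye} X. Ye and W. Tang, ``Stochastic MPC under heavy-tailed disturbances: An extreme value theory approach,'' arXiv:2609.21170, 2026.
\bibitem{vandenberghe} L. Vandenberghe, S. Boyd, and K. Comanor, ``Generalized Chebyshev bounds via semidefinite programming,'' \emph{SIAM Review}, vol.~49, 2007.
\bibitem{hoeffding} W. Hoeffding and S. S. Shrikhande, ``Bounds for the distribution function of a sum of independent, identically distributed random variables,'' \emph{Ann. Math. Statist.}, vol.~26, 1955.
\bibitem{boyd} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems Control Lett.}, vol.~9, 1987.
\bibitem{jamison} B. Jamison, S. Orey, and W. Pruitt, ``Convergence of weighted averages of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~4, 1965.
\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
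\bibitem{stein} E. M. Stein and G. Weiss, ``Fractional integrals on $n$-dimensional Euclidean space,'' \emph{J. Math. Mech.}, vol.~7, 1958.
\bibitem{oneil} R. O'Neil, ``Convolution operators and $L(p,q)$ spaces,'' \emph{Duke Math. J.}, vol.~30, 1963.
\bibitem{borwein} P. Borwein and T. Erd\'elyi, ``Sharp extensions of Bernstein's inequality to rational spaces,'' \emph{Mathematika}, vol.~43, 1996.
\bibitem{baranov} A. D. Baranov, ``Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings,'' \emph{J. Funct. Anal.}, vol.~223, 2005.
\bibitem{newman} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol.~11, 1964.
\bibitem{garcia} S. R. Garcia, J. Mashreghi, and W. T. Ross, \emph{Introduction to Model Spaces and their Operators}. Cambridge Univ. Press, 2016.
\end{thebibliography}
\end{document}
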